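\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\lowtheta}{\theta_*}
\newcommand{\est}{\hat{\theta}}
\newcommand{\tail}{\bar{\Phi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title[Worst-case coverage for lower previsions]{Worst-case coverage of Monte Carlo confidence intervals for lower previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far Troffaes's confidence interval for a lower prevision can fall short of its nominal level. The interval uses $N$ replications of a lower and an upper estimator, based on samples of size $n$. We take the worst case over all families of sample means whose summands have standardised third absolute moments at most $\kappa\ge2$, at a fixed level of at least 95\% and for $N$ above a constant. For $n\ge\kappa^2$, the excess error probability has order $\kappa/\sqrt{nN}$ at the lower limit and $\kappa/\sqrt{nN}+\kappa^2/n$ at the upper limit, up to terms exponentially small in $N$. No number of replications removes the term $\kappa^2/n$, which is absent for a single distribution. For fixed $\kappa$ and budget $B=nN$, both limits attain the best order $B^{-1/2}$ when $N$ lies between the orders $\log B$ and $\sqrt B$, and both restrictions are needed. In two-sided coverage, the extra term disappears once $n/\kappa^2$ is large. When $n/\kappa^2$ is small, the worst-case coverage stays near zero however large $N$ is.
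\end{abstract}

\maketitle

\section{Introduction}

A lower prevision is a minimum of expectations, and it is commonly estimated by a minimum of sample means. Troffaes \cite{troffaes} studied the bias and consistency of this estimator, and Decadt, de Cooman and De Bock \cite{decadt} extended the analysis.

To obtain a confidence interval, \cite{troffaes} adds an upper estimator, which optimises on one sample and evaluates on another. Both estimators are computed $N$ times, from samples of size $n$, and each gives a Student confidence limit. The lower limit is the multiple replication bound of Mak, Morton and Wood \cite{mak}. The upper limit differs from theirs, because the minimiser is recomputed in every replication.

The interval is justified by the central limit theorem as $N\to\infty$, with everything else fixed. This leaves open how a budget $nN$ should be divided. The question is raised in \cite[Section~3.7]{troffaes}, where $n>N$ is suggested because large samples locate the minimiser better. In stochastic programming, the usual view is that a large $n$ makes the bounds tight and a large $N$ makes them reliable \cite[Section~2.2]{lamqian}.

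Our first aim is to show that, in the worst case, a large $N$ does not make the upper limit reliable, and to quantify this. We assume that each summand has standardised third absolute moment at most $\kappa\ge 2$. We place no restriction on the number of estimators or on their dependence. Fix a level $1-\alpha\ge0.95$, and let $e_*$ and $e^*$ be the worst-case amounts by which the error probabilities of the lower and upper limits exceed $\alpha/2$. For $n\ge\kappa^2$ and $N\ge N_0$, we prove that
\begin{gather}
c\Big(\frac{\kappa}{\sqrt{nN}}+e^{-N}\Big)\le e_*\le C\Big(\frac{\kappa}{\sqrt{nN}}+e^{-cN}\Big),\\
c\Big(\frac{\kappa}{\sqrt{nN}}+\frac{\kappa^2}{n}\Big)\le e^*\le C\Big(\frac{\kappa}{\sqrt{nN}}+\frac{\kappa^2}{n}+e^{-cN}\Big),
\end{gather}
where $c$, $C$ and $N_0$ depend only on $\alpha$. So, as far as the order of these errors is concerned, replications stop helping when $N$ reaches the order of $n/\kappa^2$.

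Our second aim is to treat two-sided coverage. If $n$ exceeds a large multiple of $\kappa^2$, the lower limit compensates for the upper one and the term $\kappa^2/n$ disappears. If $n$ is a small multiple of $\kappa^2$, then for every large $N$ there are bounded estimators for which the interval almost never covers.

Much is known about the case without optimisation. With no moment bound, Student's interval is not uniformly valid \cite{bahadur,novak}. With a third moment bound, its error tends to zero uniformly as $N\to\infty$, for every $n$ and $\kappa$ \cite{bg}. The failures above are therefore caused by the optimisation. He and Lam \cite{helam} expand the coverage of batching methods in powers of $n^{-1/2}$ for fixed $N$. Bakirov and Sz\'ekely \cite{bs} proved that Student's test is conservative, at the usual levels, for independent normal observations with unequal variances. Ibragimov and M\"uller \cite{im} applied this to a fixed number of asymptotically normal group estimators.

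These results do not give the rates above. Nor does the Berry--Esseen bound for non-identically distributed observations \cite{bbg}, since its bound does not tend to zero with $n$ when applied to $N$ sample means. We prove two tools instead: a stability version of the Bakirov--Sz\'ekely inequality, and a comparison with Gaussian observations that is uniform in $N$ and in the variances. Unequal variances make the Gaussian test more conservative, but they also amplify skewness. The term $\kappa^2/n$ is the largest net effect of the two.

\Cref{sec:setting} sets up the problem. \Cref{sec:bounds} proves the two tools and the coverage guarantees. \Cref{sec:examples} constructs the examples and discusses the choice of $n$ and $N$. \Cref{sec:conclusion} sums up.

\section{Imprecise Confidence Intervals}
\label{sec:setting}

\subsection{Lower and Upper Confidence Limits}

Let $\est(x,t)$ be jointly measurable, with $t$ in a parameter set $\mathcal T$, and let $\est(X,t)$ have mean $\theta(t)$ and finite standard deviation $\sigma(t)$. For a \emph{batch} $\chi=(X_1,\dots,X_n)$ of independent copies of $X$, put
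\begin{equation}
\est_n(\chi,t)\coloneqq\frac1n\sum_{i=1}^n\est(X_i,t).
\end{equation}
This covers two-level Monte Carlo and standard importance sampling, but not self-normalised importance sampling. As in \cite{troffaes}, we assume that $\theta$ attains its minimum $\lowtheta$ at some $t^*$, and that $\est_n(\chi,\cdot)$ has a measurable minimiser $\tau(\chi)$.

\begin{definition}
Let $\kappa\ge2$. Such a family of estimators is \emph{$\kappa$-regular} if
\begin{equation}
E|\est(X,t)-\theta(t)|^3\le\kappa\,\sigma(t)^3\qquad\text{for all }t\in\mathcal T.
\end{equation}
\end{definition}

Take independent batches $\chi_1,\dots,\chi_N,\chi_1',\dots,\chi_N'$, and let
\begin{equation}
Y_{*j}\coloneqq\est_n(\chi_j,\tau(\chi_j)),\qquad Y^*_j\coloneqq\est_n(\chi_j,\tau(\chi_j')).
\end{equation}
Denote the means of these two sequences by $\bar Y_*$ and $\bar Y^*$, and their sample standard deviations by $S_*$ and $S^*$. With $t_{N-1}$ the two-sided Student critical value at level $1-\alpha$, the interval of \cite[Section~2.5]{troffaes} has limits
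\begin{equation}
L\coloneqq\bar Y_*-t_{N-1}\frac{S_*}{\sqrt N},\qquad U\coloneqq\bar Y^*+t_{N-1}\frac{S^*}{\sqrt N}.
\end{equation}
We write $p\coloneqq\alpha/2$ and $\delta\coloneqq\kappa/\sqrt n$, and define
\begin{equation}
e_*\coloneqq\sup P(L>\lowtheta)-p,\qquad e^*\coloneqq\sup P(U<\lowtheta)-p.
\end{equation}
The suprema run over all $\kappa$-regular families, for given $n$ and $N$. Our results use only the marginal laws of $L$ and $U$. They therefore also hold for the faster variant in \cite{troffaes}, which exchanges $\chi_j$ and $\chi_j'$ in $Y_j^*$.

Throughout, $\alpha\in(0,0.05]$ is fixed. The positive constants $c$, $C$, $\delta_0$ and $N_0$ depend only on $\alpha$, and may change between occurrences. We write $\varphi$, $\Phi$ and $\tail$ for the standard normal density, distribution function and tail, and define $z$ by $\tail(z)=p$, so that $z^2>3.84$. By $\xi$ we denote a standard normal vector. Products of vectors, and inequalities between them, are coordinatewise.

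\subsection{Student's Statistic}

For a vector $y$ of any dimension, with Euclidean norm $|y|$, let
\begin{equation}
F_r(y)\coloneqq\sum_jy_j-r|y|.
\end{equation}
This function is concave and positively homogeneous. Put $r_N^2\coloneqq Nt_{N-1}^2/(N-1+t_{N-1}^2)$. Squaring and rearranging shows that
\begin{equation}\label{eq:cone}
L>\lowtheta\iff F_{r_N}(Y_*-\lowtheta)>0,\qquad U<\lowtheta\iff F_{r_N}(\lowtheta-Y^*)>0.
\end{equation}
Note that $r_N$ converges to $z$, which is an interior point of $I\coloneqq[\sqrt{3.8},z+1]$. We set
\begin{equation}
p_k(r)\coloneqq P(F_r(\xi_1,\dots,\xi_k)>0),
\end{equation}
so that $p_N(r_N)=p$.

Although $F_r$ is not monotone, shifting Gaussian observations downwards does no harm.

\begin{lemma}\label{lem:shift}
For $r\in I$, $a\in\reals$, and fixed vectors $s,m\ge0$,
\begin{equation}
P(F_r(s\xi-m)>a)\le P(F_r(s\xi)>a).
\end{equation}
\end{lemma}
\begin{proof}
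We set the $m_j$ to zero one at a time, conditionally on the other coordinates. If $s_j=0$, this can only increase $F_r$. Otherwise, consider the set of values of $y_j$ for which $F_r(y)>a$. It is a bounded interval. Replacing $y_j$ by $|y_j|$ does not decrease $F_r$, so this interval is empty or has a non-negative midpoint. Its probability under $\mathcal N(-m_j,s_j^2)$ is therefore largest at $m_j=0$.
\end{proof}

\subsection{Sample Means}

Call $\zeta$ a \emph{$\delta$-mean} if $\zeta=n^{-1/2}\sum_{i=1}^nZ_i$ for some $n$ and some i.i.d.\ $Z_i$ with mean $0$, variance $1$, and $E|Z_i|^3\le\delta\sqrt n$. A standard normal variable is a $\delta$-mean for every $\delta>0$. Nagaev's non-uniform Berry--Esseen bound \cite[Chapter~5]{petrov} states that
\begin{equation}\label{eq:nagaev}
|P(\zeta\le x)-\Phi(x)|\le\frac{C\delta}{1+|x|^3}\qquad(x\in\reals).
\end{equation}
For bounded smooth $h$, we also have
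\begin{equation}\label{eq:lindeberg}
|Eh(\zeta)-Eh(\xi_1)|\le C\delta\min\{\|h'\|_\infty,\|h'''\|_\infty\}.
\end{equation}
The first bound here follows by integrating \cref{eq:nagaev}, and the second is Lindeberg's replacement bound.

\section{Coverage Guarantees}
\label{sec:bounds}

Given the batches $\chi_j'$, the variables $Y_j^*$ are independent sample means with unequal variances. We describe their relative standard deviations by a unit vector $s\in[0,\infty)^N$, and put
\begin{equation}
\bar s\coloneqq\max_js_j,\qquad\ell\coloneqq\sum_js_j^3,\qquad V\coloneqq\sum_j(s_j^2-1/N)^2.
\end{equation}
Then $\ell\le\bar s\le1$ and, by the Cauchy--Schwarz inequality, $\ell^2\le\sum_js_j^4=V+1/N$.

\subsection{Gaussian Case}

Without the term $cV$, the second inequality below is due to Bakirov and Sz\'ekely \cite{bs}. Like them, we start from an integral formula for a quadratic form with one positive eigenvalue.

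\begin{lemma}\label{lem:gauss}
For $r\in I$, $N\ge N_0$, and every unit vector $s\ge0$,
\begin{equation}
|p_N(r)-\tail(r)|\le C/N,\qquad P(F_r(s\xi)>0)\le p_N(r)-cV.
\end{equation}
\end{lemma}
\begin{proof}
By Fatou's lemma, we may assume that all $s_j>0$. Let $\mu(\dd v)\coloneqq\dd v/(2\pi(1+v)\sqrt v)$ on $(0,\infty)$. Polar coordinates give Craig's formula \cite{craig},
\begin{equation}\label{eq:craig}
\tail(y)=\int e^{-(1+v)y^2/2}\,\mu(\dd v)\qquad(y\ge0).
\end{equation}
For $0<w<r^{-2}$, define
\begin{equation}
\rho(w,v)\coloneqq\frac{1+r^2wv}{1-r^2w},\qquad Q(w)\coloneqq\int\rho(w,v)^{-(1-w)/(2w)}\,\mu(\dd v).
\end{equation}

\emph{Step 1: reduction to $Q$.} Choose $x>0$ such that $a_j\coloneqq xs_j^2$ satisfy $\sum_ja_j/(1+a_j)=r^2$. This is possible because $N>r^2$, and necessarily $x\ge r^2$. Put $w_j\coloneqq a_j/(r^2(1+a_j))$, so that $\sum_jw_j=1$, and put $\rho_j\coloneqq\rho(w_j,v)=1+(1+v)a_j$.

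By symmetry, $P(F_r(s\xi)>0)=\frac12P(\xi^TA\xi>0)$, where $A\coloneqq r^{-2}\sqrt a\sqrt a^{\,T}-\operatorname{diag}(a)$. The determinant formula for a rank-one update gives
\begin{equation}
\det(\mathrm{Id}-(1+v)A)=\Big(\prod_j\rho_j\Big)\Big(1-\sum_j\frac{(1+v)a_j}{r^2\rho_j}\Big)=-v\Big(\prod_j\rho_j\Big)\sum_j\frac{w_j}{\rho_j}.
\end{equation}
So $A$ has eigenvalue $1$. By interlacing, its other eigenvalues $-\lambda_2,\dots,-\lambda_N$ are negative, and the determinant also equals $-v\prod_{j\ge2}(1+(1+v)\lambda_j)$. By \cref{eq:craig},
\begin{equation}
P(F_r(s\xi)>0)=E\,\tail\Big(\Big(\sum_{j\ge2}\lambda_j\xi_j^2\Big)^{1/2}\Big)=\int\Big(\prod_j\rho_j\Big)^{-1/2}\Big(\sum_j\frac{w_j}{\rho_j}\Big)^{-1/2}\mu(\dd v).
\end{equation}
Two applications of the weighted arithmetic-geometric mean inequality bound the integrand by
\begin{equation}
\prod_j\rho_j^{-(1-w_j)/2}\le\sum_jw_j\,\rho_j^{-(1-w_j)/(2w_j)}.
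\end{equation}
Both are equalities when the $w_j$ are equal. Hence
\begin{equation}\label{eq:mixture}
P(F_r(s\xi)>0)\le\sum_jw_jQ(w_j),\qquad p_N(r)=Q(1/N).
\end{equation}

\emph{Step 2: properties of $Q$.} Substitute $v'=v/\rho$. Then $\mu(\dd v')=\rho^{-1/2}\mu(\dd v)$ and $1/\rho=1-wg$, where $g\coloneqq r^2(1+v')$. So
\begin{equation}\label{eq:Q}
Q(w)=\int(1-wg)_+^{1/(2w)-1}\,\mu(\dd v').
\end{equation}
For $wg<1$, the logarithm of this integrand is
\begin{equation}\label{eq:series}
-\frac g2+\sum_{i\ge1}(wg)^i\Big(\frac1i-\frac g{2(i+1)}\Big).
\end{equation}
For $w\le1/12$, the first two $w$-derivatives of the integrand are therefore bounded by $Cg^4(1-wg)_+^{1/(2w)-3}\le Cg^4e^{-g/4}$. It follows that $Q$ extends to a $C^2$ function on $[0,1/12]$, with derivatives jointly continuous in $(r,w)$, and with $Q(0)=\tail(r)$. This proves the first claim.

Since $g\ge3$, the terms with $i\ge2$ in \cref{eq:series} are non-positive. The term with $i=1$ is $wg(4-g)/4\le w(4-g)$. By \cref{eq:craig},
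\begin{equation}
Q(w)\le e^{4w}\,\tail\big(r\sqrt{1+2w}\big).
\end{equation}
For $y\ge\sqrt{3/2}$ we have $\tail(y)\le y\varphi(y)/(y^2+1/2)$, as one sees by comparing derivatives. So, for $w\le1/3$, the logarithmic derivative of the right hand side above is at most $4-r^2-1/(2+4w)\le-1/10$. We conclude that
\begin{equation}\label{eq:Qdecay}
Q(w)\le e^{-w/10}Q(0)\qquad(0\le w<r^{-2}).
\end{equation}

\emph{Step 3: a tangent bound.} Let $\Lambda(w)\coloneqq wQ(w)$. We claim that, for $N\ge N_0$ and $0\le w<r^{-2}$,
\begin{equation}\label{eq:tangent}
\Lambda(w)\le\Lambda(1/N)+\Lambda'(1/N)(w-1/N)-c(w-1/N)^2.
\end{equation}
By \cref{eq:Qdecay}, $\Lambda''(0)\le-Q(0)/5$. So $\Lambda''\le-c$ on an interval $[0,w_0]$ that does not depend on $r\in I$, and the claim holds there once $1/N\le w_0$. For $w\ge w_0$, \cref{eq:Qdecay} gives $\Lambda(w)\le Q(0)w-cw^2$, whereas the tangent is $Q(0)w+O(1/N)$. This proves \cref{eq:tangent}.

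Summing \cref{eq:tangent} over the $w_j$ and using \cref{eq:mixture}, we get
\begin{equation}
P(F_r(s\xi)>0)\le p_N(r)-cV',\qquad V'\coloneqq\sum_j(w_j-1/N)^2=\frac1{2N}\sum_{i,j}(w_i-w_j)^2.
\end{equation}
If all $a_j\le1$, then $|w_i-w_j|\ge|s_i^2-s_j^2|/4$, so $V'\ge V/16$. Otherwise some $w_j$ exceeds $1/(2r^2)$, so $V'\ge c\ge cV$.
\end{proof}

\subsection{Comparison with the Gaussian Case}

Next, we compare $F_r(s\zeta)$ with $F_r(s\xi)$ rather than with a normal limit. This is what makes the factor $\delta$ appear. No smoothness of the distributions is needed.

\begin{lemma}\label{lem:compare}
Let $\delta\le1$ and $r\in I$, let $s\ge0$ be a unit vector, and let $\zeta_1,\dots,\zeta_N$ be independent $\delta$-means. Put $R\coloneqq\delta\ell+e^{-c/\bar s^2}$. Outside an event of probability at most $CR$,
\begin{equation}\label{eq:monotone}
F_r(s\zeta-m)\le F_r(s\zeta)-\frac12\sum_jm_j\qquad\text{simultaneously for all }m\ge0.
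\end{equation}
Moreover,
\begin{equation}\label{eq:kolmogorov}
\sup_a|P(F_r(s\zeta)>a)-P(F_r(s\xi)>a)|\le CR.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: truncation.} Let $\psi$ be $r$ times a fixed smooth compactly supported function that equals $\sqrt b$ for $b\in[\frac12,\frac32]$. Fix a constant $D\ge1+2\|\psi'\|_\infty$. For a sufficiently small constant $\eta\le1/(4r)$, there is a smooth compactly supported $q$ with $q(y)=y^2$ for $|y|\le\eta$, and with $\|q'\|_\infty\le1/(2D)$. Define
\begin{equation}
b(y)\coloneqq\sum_jq(y_j),\qquad W(y)\coloneqq\sum_jy_j-\psi(b(y)).
\end{equation}
Let $\mathcal G$ be the set where $\max_j|y_j|\le\eta$ and $|b(y)-1|\le\frac12$. On $\mathcal G$ we have $W=F_r$, and every partial derivative $1-ry_j/|y|$ of $F_r$ is at least $\frac12$. By concavity, \cref{eq:monotone} holds whenever $s\zeta\in\mathcal G$.

By \cref{eq:nagaev},
\begin{equation}
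P\Big(\max_j|s_j\zeta_j|>\eta\Big)\le\sum_j\big(2e^{-\eta^2/(2s_j^2)}+C\delta s_j^3\big)\le CR.
\end{equation}
Let $\omega$ be a smooth function between the indicators of $\{|b-1|>\frac12\}$ and $\{|b-1|>\frac14\}$. The third partial derivatives of $\omega(b(y))$ are bounded by $C$. Applying \cref{eq:lindeberg} one coordinate at a time gives
\begin{equation}
P(|b(s\zeta)-1|>\tfrac12)\le C\delta\ell+P\Big(\max_j|s_j\xi_j|>\eta\Big)+P\big(\big||s\xi|^2-1\big|>\tfrac14\big)\le CR,
\end{equation}
where the last probability is bounded by Bernstein's inequality. So $P(s\zeta\notin\mathcal G)\le CR$, and the same holds for $s\xi$. It remains to prove \cref{eq:kolmogorov} with $W$ in place of $F_r$.

\emph{Step 2: factorisation.} For $u>0$, Fourier inversion gives
\begin{equation}
e^{-\ii u\psi(b)}=1+\int k_u(v)e^{\ii vb}\,\dd v,\qquad k_u(v)\coloneqq\frac1{2\pi}\int(e^{-\ii u\psi(b)}-1)e^{-\ii vb}\,\dd b.
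\end{equation}
We have
\begin{equation}\label{eq:kernel}
|k_u(v)|\le C\min\{u,1\}\ \text{ for all }v,\qquad|k_u(v)|\le Cu|v|^{-7}\ \text{ for }|v|\ge D\max\{u,1\}.
\end{equation}
The first bound is immediate. For the second, one integration by parts gives $|k_u(v)|=\frac u{2\pi|v|}|\int\psi'(b)e^{-\ii v(b+u\psi(b)/v)}\,\dd b|$. The function $b+u\psi(b)/v$ has derivative at least $\frac12$ and bounded higher derivatives, so six further integrations by parts give the bound.

Let $\vartheta(y)\coloneqq uy+vq(y)$ and $\phi_j(u,v)\coloneqq Ee^{\ii\vartheta(s_j\zeta_j)}$. Then
\begin{equation}\label{eq:factor}
Ee^{\ii uW(s\zeta)}=\prod_j\phi_j(u,0)+\int k_u(v)\prod_j\phi_j(u,v)\,\dd v.
\end{equation}
The same holds for $\xi$, with factors that we denote by $\gamma_j$. With $\Omega\coloneqq u+|v|$, \cref{eq:lindeberg} gives
\begin{equation}\label{eq:onefactor}
|\phi_j-\gamma_j|\le C\delta\min\{\Omega s_j,\ \Omega(1+\Omega)^2s_j^3\}.
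\end{equation}
In particular, for all $u$ and $v$,
\begin{equation}\label{eq:crude}
\Big|\prod_j\phi_j-\prod_j\gamma_j\Big|\le C\delta\ell\,\Omega(1+\Omega)^2.
\end{equation}

\emph{Step 3: decay.} Suppose that $u\ge1$ and $|v|\le Du$, so that $u/2\le\vartheta'\le3u/2$. If $s_j>0$, then $\vartheta(s_j\xi_j)$ has density at least $c/(us_j)$ on an interval of length $us_j$. Its law thus has a uniform component of weight $c$, which implies
\begin{equation}
|\gamma_j|\le1-c\min\{u^2s_j^2,1\}.
\end{equation}
By \cref{eq:onefactor}, $|\phi_j-\gamma_j|\le C\delta us_j\min\{u^2s_j^2,1\}$. So $|\phi_j|$ satisfies the same bound as $|\gamma_j|$, with $c$ halved, if $s_j\le2\ell$ and $u\le c_1/(\delta\ell)$ for a small constant $c_1$.

The indices with $s_j\le2\ell$ carry at least half of $\sum_js_j^2$, by Markov's inequality. Also, $\min\{u^2s_j^2,1\}\ge s_j^2\min\{u^2,\bar s^{-2}\}$. Hence any product that contains either $\phi_j$ or $\gamma_j$ for all but one $j$ has modulus at most $C\exp(-c_2\min\{u^2,\bar s^{-2}\})$. This is at most $Cu^{-6}$ when
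\begin{equation}
1\le u\le u_0\coloneqq\min\{c_1/(\delta\ell),\ e^{c_2/(6\bar s^2)}\}.
\end{equation}
We may assume that $u_0\ge1$, since otherwise \cref{eq:kolmogorov} is trivial. For such $u$ and $|v|\le Du$, telescoping improves \cref{eq:crude} to $C\delta\ell u^{-3}$.

Use this bound where it applies, and \cref{eq:crude} elsewhere. By \cref{eq:kernel,eq:factor}, for $0<u\le u_0$,
\begin{equation}
|Ee^{\ii uW(s\zeta)}-Ee^{\ii uW(s\xi)}|\le C\delta\ell\min\{u,u^{-2}\},\qquad|Ee^{\ii uW(s\xi)}|\le C\min\{1,u^{-5}\}.
\end{equation}
Esseen's smoothing inequality, combined with his bound on concentration functions \cite[Chapters~1 and~5]{petrov}, states that two laws with characteristic functions $\phi$ and $\gamma$ are at Kolmogorov distance at most
\begin{equation}
C\int_0^{u_0}\frac{|\phi(u)-\gamma(u)|}u\,\dd u+\frac C{u_0}\int_0^{u_0}|\gamma(u)|\,\dd u.
\end{equation}
Here this is at most $C\delta\ell+C/u_0\le CR$.
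\end{proof}

We now combine the two tools.

\begin{lemma}\label{lem:master}
Let $\delta\le\delta_0$ and $N\ge N_0$, and let $s$ and $\zeta$ be as in Lemma~\ref{lem:compare}. For a fixed vector $m\ge0$, put $M\coloneqq\min\{1,\sum_jm_j\}$. Then
\begin{equation}
P(F_{r_N}(s\zeta-m)>0)\le p+(C\delta\ell-cV-cM)_++Ce^{-cN}.
\end{equation}
\end{lemma}
\begin{proof}
Write $r=r_N$. By Lemma~\ref{lem:gauss}, $P(F_r(s\xi)>0)\le p-cV$. The map $x\mapsto F_r(sx)$ is $(1+r)$-Lipschitz, so the Gaussian isoperimetric inequality gives
\begin{equation}
P(F_r(s\xi)>M/2)\le\tail\Big(z+\frac M{2(1+r)}\Big)\le p-cM.
\end{equation}
We average these two bounds and apply Lemma~\ref{lem:compare}. For a constant $c_3$,
\begin{equation}
P(F_r(s\zeta-m)>0)\le p-c_3V-c_3M+C\delta\ell+Ce^{-c/\bar s^2}.
\end{equation}
If $\bar s^2\le2/N$, the last term is at most $Ce^{-cN/2}$. Otherwise $V\ge\bar s^4/4$, and the last term is at most $c_3V/2$ provided that $\bar s$ is at most a small constant $s_0$. This settles the case $\bar s\le s_0$.

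Now let $\bar s>s_0$. As $\delta\to0$, $\delta$-means converge to the normal law weakly and in second moment, and hence in quadratic Wasserstein distance. So we can choose independent pairs $(\zeta_j,\xi_j)$ with $E(\zeta_j-\xi_j)^2\le\epsilon(\delta)$, where $\epsilon(\delta)\to0$. Then
\begin{equation}
E|F_r(s\zeta-m)-F_r(s\xi-m)|^2\le(1+r)^2\epsilon(\delta).
\end{equation}
For small $h>0$, Chebyshev's inequality and Lemmas~\ref{lem:shift} and~\ref{lem:gauss} give
\begin{align}
P(F_r(s\zeta-m)>0)&\le P(F_r(s\xi)>-h^2)+C\epsilon(\delta)h^{-4}\\
&\le P(F_{r-h}(s\xi)>0)+P(|s\xi|\le h)+C\epsilon(\delta)h^{-4}\\
&\le p+h+C/N-cs_0^4+h/s_0+C\epsilon(\delta)h^{-4}.
\end{align}
This is at most $p$ if we choose first $h$, and then $N_0$ and $\delta_0$.
\end{proof}

\subsection{The Two Limits Separately}

\begin{theorem}\label{thm:upper}
For $\kappa\ge2$, $n\ge\kappa^2$ and $N\ge N_0$,
\begin{equation}
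e_*\le C\Big(\frac\kappa{\sqrt{nN}}+e^{-cN}\Big),\qquad e^*\le C\Big(\frac\kappa{\sqrt{nN}}+\frac{\kappa^2}n+e^{-cN}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Since $Y_{*j}\le\est_n(\chi_j,t^*)$, we can write
\begin{equation}\label{eq:lowerrep}
\sqrt n(Y_{*j}-\lowtheta)=\sigma(t^*)\zeta_j-\Delta_j,
\end{equation}
with independent $\delta$-means $\zeta_j$ and random $\Delta_j\ge0$. If $\sigma(t^*)=0$, then $L\le\lowtheta$ almost surely. Otherwise apply Lemma~\ref{lem:compare} with all $s_j=N^{-1/2}$, noting that \cref{eq:monotone} allows $m$ to be random. With \cref{eq:cone}, this gives the bound on $e_*$.

For the upper limit, condition on the $\chi_j'$, and put $T_j\coloneqq\tau(\chi_j')$ and $d(t)\coloneqq\sqrt n(\theta(t)-\lowtheta)\ge0$. Then
\begin{equation}\label{eq:upperrep}
\sqrt n(\lowtheta-Y_j^*)=\sigma(T_j)\zeta_j-d(T_j),
\end{equation}
again with independent $\delta$-means. If all $\sigma(T_j)$ vanish, then $U\ge\lowtheta$. Otherwise divide by $(\sum_j\sigma(T_j)^2)^{1/2}$ to bring \cref{eq:upperrep} into the form $s\zeta-m$. If $\delta\le\delta_0$, apply Lemma~\ref{lem:master} and note that
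\begin{equation}
C\delta\ell-cV\le C\delta/\sqrt N+C\delta\sqrt V-cV\le C\delta/\sqrt N+C^2\delta^2/(4c).
\end{equation}
If $\delta>\delta_0$, the claimed bound exceeds $1$ for large $C$.
\end{proof}

Neither a Glivenko--Cantelli condition nor a bound on Talagrand's functional is needed here. Such conditions concern the bias of the estimators, and hence the width of the interval.

\subsection{Two-Sided Coverage}

The two limits cannot both be at their worst for the same family.

\begin{theorem}\label{thm:twosided}
If $\kappa/\sqrt n\le\delta_0$ and $N\ge N_0$, then every $\kappa$-regular family satisfies
\begin{equation}
P(L\le\lowtheta\le U)\ge1-\alpha-C\Big(\frac\kappa{\sqrt{nN}}+e^{-cN}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $R\coloneqq\delta/\sqrt N+e^{-cN}$. By Theorem~\ref{thm:upper}, we can choose $\delta_0$ and $N_0$ such that $P(U<\lowtheta)\le\alpha$. We also have $P(L>\lowtheta)\le p+CR$. So it is enough to prove that either $P(L>\lowtheta)\le CR$ or $P(U<\lowtheta)\le p+CR$. The first alternative holds if $\sigma(t^*)=0$. We may therefore rescale to $\sigma(t^*)=1$.

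Suppose that $P(\Delta_1>\frac14)\ge\frac1{100}$ in \cref{eq:lowerrep}. The $\Delta_j$ are i.i.d., so $\sum_j\Delta_j\ge N/800$ outside an event of probability $e^{-cN}$. By Lemma~\ref{lem:compare},
\begin{equation}
P(L>\lowtheta)\le P\big(F_{r_N}(\xi/\sqrt N)>\sqrt N/1600\big)+CR\le\tail(\sqrt N/1600)+CR.
\end{equation}
This is the first alternative.

Suppose instead that $P(\Delta_1>\frac14)<\frac1{100}$. Since $\est_n(\chi_1,t)\ge Y_{*1}$, \cref{eq:nagaev,eq:lowerrep} give, for all $t$ and $x$,
\begin{equation}
P\big(\sqrt n(\est_n(\chi_1,t)-\lowtheta)\le x\big)\le\Phi(x+\tfrac14)+\tfrac1{100}+C\delta.
\end{equation}
At $x=d(t)\pm\sigma(t)$, the left hand side is at least $\Phi(\pm1)-C\delta$. For small $\delta_0$, this forces $d(t)\pm\sigma(t)+\frac14\ge\pm1-\frac14$, that is,
\begin{equation}
\tfrac12-d(t)\le\sigma(t)\le\tfrac32+d(t)\qquad\text{for all }t.
\end{equation}
Now condition and normalise as after \cref{eq:upperrep}. If $\sum_jd(T_j)\le\frac14$, then all $\sigma(T_j)$ lie in $[\frac14,\frac74]$, so $\bar s\le7/\sqrt N$. Otherwise $\max_j\sigma(T_j)\le7\sum_jd(T_j)$, so $\bar s\le7M$. In both cases $\ell\le7/\sqrt N+7M$. For small $\delta_0$, the term $-cM$ in Lemma~\ref{lem:master} absorbs $7C\delta M$, and the second alternative follows.
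\end{proof}

\section{Worst-Case Examples}
\label{sec:examples}

We now construct families that show how far these guarantees can be improved. All of them have finite $\mathcal T$.

\subsection{A Skewed Estimator}

Let $H$ equal $-\kappa$ with probability $1/(1+\kappa^2)$, and $1/\kappa$ otherwise. Then
\begin{equation}
EH=0,\qquad EH^2=1,\qquad E|H|^3\le\kappa,\qquad EH^3=\kappa^{-1}-\kappa\le-3\kappa/4.
\end{equation}
Let $G$ be an independent standard normal variable, and put
\begin{equation}\label{eq:Z}
Z\coloneqq aH+bG,\qquad a\coloneqq1/20,\quad b\coloneqq\sqrt{1-a^2}.
\end{equation}
Since $(E|G|^3)^{1/3}<0.93\cdot2^{1/3}$, Minkowski's inequality gives $E|Z|^3<\kappa$.

The leading coefficient in the next proof is the familiar one from the Edgeworth expansion of Student's statistic \cite{hall}. We need a remainder that is smaller than this term uniformly in $n$ and $\kappa$.

\begin{lemma}\label{lem:skew}
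Let $n\ge\kappa^2$, $k\ge N_0$ and $r\in I$. Let $\zeta_1,\dots,\zeta_k$ be independent copies of $n^{-1/2}\sum_{i=1}^nZ_i$, with i.i.d.\ $Z_i$ as in \cref{eq:Z}. Then
\begin{equation}
P(F_r(\zeta_1,\dots,\zeta_k)>0)\ge p_k(r)+c\delta/\sqrt k.
\end{equation}
\end{lemma}
\begin{proof}
By compactness of $I$, it suffices to show that
\begin{equation}\label{eq:edgeworth}
P(F_r(\zeta)>0)-p_k(r)=\frac{a^3}{6\sqrt{nk}}\big(\Gamma\,EH^3+o(\kappa)\big),\qquad\Gamma\coloneqq-(2r_\infty^2+1)\varphi(r_\infty),
\end{equation}
along every sequence with $k\to\infty$, $r\to r_\infty$, and $n\ge\kappa^2$.

For $y\in\reals^k$, let $\Psi(y)\coloneqq P(F_r(y+b\xi)>0)$, and let $S$ be the sample standard deviation of $y+b\xi$. The mean of $\xi$ is independent of $S$, so
\begin{equation}
\Psi(y)=E\,\Phi(J/b),\qquad J\coloneqq\sqrt k\,\bar y-r'S,\qquad r'\coloneqq r\sqrt{(k-1)/(k-r^2)}.
\end{equation}
Fix a coordinate $j$. Write $\partial\coloneqq\sqrt k\,\partial/\partial y_j$, and let $\varrho$ be the $j$th coordinate of $y+b\xi$ minus the mean of that vector. Direct differentiation gives
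\begin{equation}
\partial S=\frac{\sqrt k\,\varrho}{(k-1)S}\in[-1,1],\qquad\partial^2S=\frac{1-(\partial S)^2}S,\qquad\partial^3S=-\frac{3\,\partial S\,\partial^2S}S.
\end{equation}
The first three derivatives of $\Phi(J/b)$ are thus bounded by $C(1+S^{-2})$. Moreover, $(k-1)S^2/b^2$ is a non-central chi-squared variable, so it dominates $\chi^2_{k-1}$ stochastically. Hence $ES^{-4}\le C$ for $k\ge6$, uniformly in $y$. These derivatives are therefore uniformly integrable, we may differentiate under the expectation, and $|\partial^3\Psi|\le C$.

We have $P(F_r(\zeta)>0)=E\Psi(y)$ when $y_j=an^{-1/2}\sum_iH_{ij}$. Replace the $nk$ variables $H_{ij}$, one at a time, by standard normal variables. At the end, the expectation is $p_k(r)$. Consider any one step, say in coordinate $j$, and let $y(x)$ be the current vector with the summand being exchanged set equal to $x$. We claim that
\begin{equation}\label{eq:third}
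E\,\partial^3\Psi(y(x))\to\Gamma,
\end{equation}
uniformly over the steps and over $x$ in bounded sets.

Indeed, take any sequence of steps and any bounded sequence of values of $x$. The coordinates of $y(x)$ are independent, and their fourth moments are bounded because $EH^4\le\kappa^2\le n$. All but one have mean $0$ and variance $a^2$. So $S\to1$ and $\varrho/\sqrt k\to0$ in probability, and $J$ converges in law to $\mathcal N(-r_\infty,a^2)$ by Lyapunov's theorem. Also, $(\partial J,\partial^2J,\partial^3J)\to(1,-r_\infty,0)$ in probability. Since $E\Phi((u+aG)/b)=\Phi(u)$, the chain rule and uniform integrability give the limit
\begin{equation}
\Phi'''(-r_\infty)-3r_\infty\Phi''(-r_\infty)=\Gamma.
\end{equation}

Now apply Taylor's formula to second order, with integral remainder. The first two moments of $H$ and $G$ agree, so the step contributes
\begin{equation}
\frac{a^3}{6(nk)^{3/2}}\big(E[H^3g(H)]-E[G^3g(G)]\big),\qquad g(x)\coloneqq\int_0^13(1-u)^2E\,\partial^3\Psi\big(y(uax/\sqrt n)\big)\,\dd u.
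\end{equation}
Since $|H|\le\sqrt n$, \cref{eq:third} gives $E[H^3g(H)]=\Gamma\,EH^3+o(\kappa)$. Since $g$ is bounded and $EG^3=0$, it also gives $E[G^3g(G)]=o(1)$. Summing over the $nk$ steps proves \cref{eq:edgeworth}.
\end{proof}

\subsection{A Rarely Selected Estimator}

The optimisation can make all but a few replications irrelevant. To achieve this, we surround one estimator by many others of tiny variance. One of them nearly always wins the optimisation, because there are so many. When the winner is evaluated on a fresh batch, however, its value is nearly zero.

\begin{lemma}\label{lem:thin}
Let $Z$ be any variable with mean $0$, variance $1$ and $E|Z|^3\le\kappa$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $n^{-1/2}\sum_{i=1}^nZ_i$. Suppose that $0<\lambda/N<P(\zeta_1>0)$, and let $K$ be independent of the $\zeta_j$ and binomial with parameters $N$ and $\lambda/N$. Then
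\begin{equation}
p+e^*\ge P(F_{r_N}(\zeta_1,\dots,\zeta_K)>0),
\end{equation}
where $F_{r_N}$ of the empty vector is $0$.
\end{lemma}
\begin{proof}
Take $\mathcal T=\{0,1,\dots,d\}$ and $X=(Z,G_1,\dots,G_d)$, where the $G_t$ are independent standard normal variables, independent of $Z$. For $\eta>0$, put
\begin{equation}
\est(X,0)\coloneqq-Z,\qquad\est(X,t)\coloneqq\eta G_t\quad(1\le t\le d).
\end{equation}
This family is $\kappa$-regular, $\lowtheta=0$, and $P(\tau=0)=E[\Phi(\zeta_1/\eta)^d]$.

For fixed $\eta$, this probability tends to $0$ as $d\to\infty$. For fixed $d$, it is continuous in $\eta$, and its limit as $\eta\to0$ is at least $P(\zeta_1>0)$. So there are pairs $(d,\eta)$, with $\eta$ arbitrarily small, for which $P(\tau=0)=\lambda/N$.

Along such pairs, $-\sqrt n\,Y^*$ converges in law to $(I_j\zeta_j)_{j\le N}$, where the $I_j$ are Bernoulli variables of mean $\lambda/N$, independent of each other and of the $\zeta_j$. Zero coordinates do not affect $F_{r_N}$, and $\{F_{r_N}>0\}$ is open. The claim follows from \cref{eq:cone} and the portmanteau theorem.
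\end{proof}

\subsection{Lower Bounds}

We can now match Theorem~\ref{thm:upper}, apart from its exponentially small terms.

\begin{theorem}\label{thm:lower}
For $\kappa\ge2$, $n\ge\kappa^2$ and $N\ge N_0$,
\begin{equation}
e_*\ge c\Big(\frac\kappa{\sqrt{nN}}+e^{-N}\Big),\qquad e^*\ge c\Big(\frac\kappa{\sqrt{nN}}+\frac{\kappa^2}n\Big).
\end{equation}
\end{theorem}
\begin{proof}
We treat each term separately. First take a single estimator, equal to $Z$ or $-Z$ with $Z$ from \cref{eq:Z}. Lemma~\ref{lem:skew} with $k=N$ shows that both $e_*$ and $e^*$ are at least $c\delta/\sqrt N$.

Next, we show that $e^*\ge c\delta^2$. Put $\lambda\coloneqq A/\delta^2$, where $A\ge2N_0$ is a constant to be chosen. If $N<4\lambda$, then $\delta/\sqrt N\ge\delta^2/(2\sqrt A)$ and we are done. Otherwise, apply Lemma~\ref{lem:thin} to $Z$ from \cref{eq:Z}. This is allowed, because Chebyshev's inequality gives $P(\zeta_1>0)\ge\frac34P(bG>\frac1{10})>\frac14$.

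By Chernoff's bound, $\lambda/2\le K\le2\lambda$ outside an event of probability $2e^{-\lambda/8}\le16/\lambda$. For $k$ in this range, Lemma~\ref{lem:gauss} gives $p_k(r_N)\ge p-C/\lambda$. So, by Lemma~\ref{lem:skew},
\begin{equation}
e^*\ge\frac{c\delta}{\sqrt\lambda}-\frac C\lambda=\delta^2\Big(\frac c{\sqrt A}-\frac CA\Big).
\end{equation}
Here $c$ and $C$ do not depend on $A$, so the last factor is positive for large $A$.

Finally, we show that $e_*\ge e^{-N}$. Put $x\coloneqq\sqrt N$. Take two estimators: a standard normal variable, and the constant $x/\sqrt n$. Then $\lowtheta=0$ and $\sqrt n\,Y_{*j}=\min\{\xi_j,x\}$. The function
\begin{equation}
h(y)\coloneqq P(F_{r_N}(y,\xi_2,\dots,\xi_N)>0)
\end{equation}
is log-concave by Pr\'ekopa's theorem, since $\{F_{r_N}>0\}$ is convex. By the law of large numbers, $h(u\sqrt N)\to\tail(z\sqrt{1+u^2}-u)$. This limit is strictly decreasing for $u\in[\frac34,1]$. So, for large $N$, we have $c\le h(x)\le e^{-c}h(3x/4)$, and log-concavity gives
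\begin{equation}
h(y)\le h(x)e^{-c(y-x)/\sqrt N}\qquad(y\ge x).
\end{equation}
Now truncate the $\xi_j$ at $x$, one at a time. Truncation of the other coordinates changes $h$ by at most $N\tail(x)$, uniformly in $y$. Hence
\begin{align}
P(L>0)-p&\ge N\,E\big[(h(x)-h(\xi_1))1_{\{\xi_1>x\}}\big]-2N^2\tail(x)^2\\
&\ge c\sqrt N\,\tail(\sqrt N+1)-2N^2e^{-N}.
\end{align}
The first term is $e^{-N/2-O(\sqrt N)}$, so the right hand side exceeds $e^{-N}$ for large $N$.
\end{proof}

The same construction shows that Theorem~\ref{thm:twosided} needs $n$ to be at least of order $\kappa^2$.

\begin{theorem}\label{thm:collapse}
For every $\epsilon>0$, there is a $C_\epsilon$, depending only on $\alpha$ and $\epsilon$, with the following property. Whenever $\kappa^2\ge C_\epsilon n$ and $N\ge C_\epsilon$, some $\kappa$-regular family has $P(L\le\lowtheta\le U)<\epsilon$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:thin} with $Z=H$, and with $\lambda>2(z+1)^2$ so large that $e^{-\lambda/8}<\epsilon/2$. Each $\zeta_j$ equals $1/\delta$ with probability at least $1-\delta^{-2}$, so the lemma applies for large $C_\epsilon$. If $K>r_N^2$ and $\zeta_1=\dots=\zeta_K=1/\delta$, then
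\begin{equation}
F_{r_N}(\zeta_1,\dots,\zeta_K)=(K-r_N\sqrt K)/\delta>0.
\end{equation}
Consequently $p+e^*\ge1-e^{-\lambda/8}-\lambda\delta^{-2}$, which exceeds $1-\epsilon$ for large $C_\epsilon$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:collapse} remain true under the boundedness assumption of \cite{troffaes}. To see this, truncate each normal variable in the examples at a high level, and standardise it. Regularity is kept, because the moment inequality is strict for every estimator that is affected. The original minimisers are almost surely unique, so $Y_*$ and $Y^*$ converge almost surely as the level grows. The events in \cref{eq:cone} are open, so Fatou's lemma preserves the bounds, with a smaller $c$. After rescaling, each example is a two-level Monte Carlo estimator for the lower prevision of the gamble $f(x)=x$ on $[-1,1]$, under finitely many distributions.

The examples depend on $n$ and $N$. They do not contradict the asymptotic argument of \cite{troffaes} for a fixed family, but they show that it is not uniform.

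\subsection{Choosing the Sample Size and the Number of Replications}

\begin{corollary}
Fix $\kappa\ge2$, and let $B=nN\to\infty$ with $n\ge\kappa^2$ and $N\ge N_0$. Then $\max\{e_*,e^*\}\ge cB^{-1/2}$. For $\max\{e_*,e^*\}=O(B^{-1/2})$, it is sufficient that
\begin{equation}
N\ge C\log B\quad\text{and}\quad N=O(n),
\end{equation}
and it is necessary that $N\ge\frac12\log B-O(1)$ and $N=O(n)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, and note that $1/n=O(B^{-1/2})$ if and only if $N=O(n)$.
\end{proof}

So the advice in \cite{troffaes} to take $n$ larger than $N$ has the right order, for a reason different from the one given there.

Alternatively, the term $\kappa^2/n$ can be avoided by computing $\tau(\chi')$ once and using it in all $N$ upper replications, as is done with a candidate solution in \cite{mak}. The conditional variances in \cref{eq:upperrep} are then equal. Lemma~\ref{lem:compare} then gives the upper limit the same guarantee as the lower limit has in Theorem~\ref{thm:upper}.

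\subsection{Open Questions}

We have not made the constants explicit, nor found the exact exponent in the exponentially small term for $e_*$. We do not know whether that term is needed for $e^*$, or whether the rate in Theorem~\ref{thm:twosided} is the best possible for two-sided coverage. Our proof of Lemma~\ref{lem:gauss} uses $r^2\ge3.8$, so levels below 95\% are not covered. An extension to self-normalised importance sampling would also be useful.

\section{Conclusion}
\label{sec:conclusion}

We found the order of the worst-case error at each end of the confidence interval of \cite{troffaes}, up to exponentially small terms. The results hold for sample means under a third moment bound, at levels of at least 95\%, for $n\ge\kappa^2$ and large $N$.

At the lower end, the total sample size $nN$ governs the error once $N$ is at least logarithmic in it. At the upper end, the optimisation can leave only about $n/\kappa^2$ replications with appreciable variance, and further replications are then of no use. Two-sided coverage is uniformly reliable as $N\to\infty$ when $n/\kappa^2$ is large, and can fail almost completely when $n/\kappa^2$ is small. The size of each sample thus matters for the validity of the interval, as well as for its width.

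\end{document}
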